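\documentclass[10pt]{article}
\usepackage[top=1in, bottom=1in, left=0.9in, right=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathrm{Regret}}

\title{\textbf{A Counting Proof for Bayesian Online Conformal Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online Conformal Prediction (CP), \citet{zhang2024benefit} predict the quantiles of the empirical score distribution mixed with a prior. They show that a uniform prior gives $O(R\sqrt T)$ regret at all confidence levels at once, on every sequence of $T$ scores in $[0,R]$. Their proof has two stages:
\begin{itemize}
\item The predictions are identified with the iterates of Follow the Regularized Leader (FTRL).
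\item The regret of FTRL is bounded through a general regret identity and a local strong convexity argument.
\end{itemize}

We give a short proof that needs neither stage. At each threshold we keep two counters, for the mass below it and the mass above it. The algorithm pays only when the new score is added to the smaller counter. Unless the counters are nearly tied, their minimum then rises by the amount paid, and the prior confines near ties to a short interval. Integrating over the thresholds gives the full prior-dependent regret bound. The FTRL equivalence follows from the same counters in a few lines.
\end{abstract}

\section{Introduction}

A machine learning model is more useful when its prediction comes with a set of labels that is likely to contain the truth. Different users mean different things by ``likely'': one is content with $80\%$ confidence, while another needs $99\%$. \emph{Conformal prediction} (CP) \citep{vovk2005} serves all of them by scoring the candidate labels and keeping those whose score is at most a threshold. Online, the thresholds are chosen in the following game. In round $t$,
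\begin{enumerate}
\item Users submit confidence levels $\alpha\in[0,1]$.
\item The algorithm answers each $\alpha$ with a threshold $r_t(\alpha)$.
\item The score $r^*_t\in[0,R]$ of the true label is revealed. It may be chosen adversarially.
\end{enumerate}
Performance is measured by the \emph{quantile loss} $l_\alpha(r,r^*):=(\one[r\ge r^*]-\alpha)(r-r^*)$, relative to the empirical $\alpha$-quantile of the whole sequence:
\[
\reg_T(\alpha):=\sum_{t=1}^T l_\alpha(r_t(\alpha),r^*_t)-\sum_{t=1}^T l_\alpha(q_\alpha(r^*_{1:T}),r^*_t).
\]

\subsection{Background}

Predicting the empirical quantile of the past can incur linear regret. \citet{zhang2024benefit} showed that mixing a prior into the empirical distribution repairs this. Their main result consists of an equivalence with FTRL (their Theorem~1) and the regret bound derived from it (their Theorem~2). Standard online learning offers two routes to that bound.
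\begin{itemize}
\item \emph{The original route:} Differentiate the FTRL objective to show that the prediction is its minimizer. Apply the FTRL regret identity \citep[Lemma~7.1]{orabona2023}. Then locate the minimizer of the objective with one more loss added, and apply a subgradient inequality for strongly convex functions \citep[Lemma~7.6]{orabona2023} on a segment containing both minimizers.
\item \emph{The be-the-leader route:} Replace the regret identity by the induction of \citet{kalai2005}. This still requires showing that the prediction is a minimizer, introducing a predictor that sees one round ahead, and bounding the distance between the two.
\end{itemize}
Both routes turn the algorithm into an optimization problem and study how its solution moves. The algorithm itself only compares the mass on the two sides of a point, which suggests a question:
\begin{center}
\textit{Can the regret be bounded directly from these two masses?}
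\end{center}

\subsection{Our Result}

It can. The proof rests on one observation about a pair of numbers: \emph{adding $c\ge0$ to the smaller one raises their minimum by $c$ or by their gap, whichever is less.} We obtain the following.
\begin{itemize}
\item The regret bound of \citet{zhang2024benefit} at full strength, for every admissible prior and with the same local dependence on its density (Theorem~\ref{thm:regret}). The proof invokes no external result. It uses no convexity, derivative or optimality condition, and it never compares the predictions of two rounds.
\item Their FTRL equivalence (Theorem~\ref{thm:ftrl}), on which the regret bound no longer depends.
\end{itemize}
The complete argument for both theorems is in Appendix~\ref{app:main}. We add two short supplements that it does not use: a joint proof of their two iid guarantees (Theorem~\ref{thm:iid}), and a characterization of the priors that give sublinear regret (Theorem~\ref{thm:general}).

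\subsection{Related Work}

\paragraph{Online CP} The adversarial formulation goes back to \citet{gibbs2021}. The algorithm studied here is due to \citet{zhang2024benefit}, as are Theorems~\ref{thm:ftrl}--\ref{thm:iid} up to constants. Theirs is the only earlier proof of its regret bound that we know of. Later work on nested confidence sets \citep{ding2025,ochoa2026,liu2026} analyzes different algorithms, built on first-order updates.

\paragraph{Threshold decompositions} That quantiles minimize the quantile loss is classical \citep{koenker1978}. Writing this loss as an integral of binary classification losses is also known. It underlies the reduction of \citet{langford2006}, and is a case of the mixture representation of \citet{ehm2016}. Such representations are used online in U-calibration \citep{kleinberg2023} and quantile omniprediction \citep{kim2026}.

\paragraph{Following the leader} The regret of Follow the Leader is bounded by the number of leader changes; see \citet{derooij2014}. Follow the Perturbed Leader \citep{kalai2005} makes these changes rare by adding a random offset. We combine those ideas with the threshold decomposition. Here the prior supplies a different offset at each threshold, and the integral over thresholds takes the place of the expectation.

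\subsection{Notation}

We write $\delta(z)$ for the unit mass at $z$, $\bar P(r^*_{1:t})$ for the empirical distribution of $r^*_1,\ldots,r^*_t$, and $|I|$ for the length of an interval. For a distribution $P$ on $[0,R]$, let $q_\alpha(P):=\min\{x\in[0,R]:P([0,x])\ge\alpha\}$. The quantile of a sequence is that of its empirical distribution.

\section{The Need for Breaking Ties}\label{sec:ties}

A two-point example shows both the argument and the purpose of the prior. Let $\alpha=1/2$, and suppose every score is $0$ or $R$. Without a prior, the algorithm counts the two values and predicts the more frequent one, choosing $0$ in a tie. It errs only when the smaller count goes up. Unless the counts were tied, such an error raises their minimum by one. The final minimum is the number of errors of the best fixed prediction, so the excess number of errors is at most the number of ties.

On the sequence $R,0,R,0,\ldots$ there is a tie in every other round, and the regret is linear. The trouble is that all thresholds in $(0,R)$ see the same two counts, so they all tie together. A prior with a positive density gives different thresholds different counts, and then only a few of them can be near a tie at one time.

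\section{Algorithm and Analysis}

The algorithm of \citet{zhang2024benefit} takes a prior $P_0$ on $[0,R]$ with density $p_0>0$, and step sizes with $\lambda_1=1$ and $0<\lambda_t<1$ for $t\ge2$. It predicts
\begin{equation}\label{eq:alg}
r_t(\alpha)=q_\alpha(P_t),\qquad P_t=\lambda_tP_0+(1-\lambda_t)\bar P(r^*_{1:t-1}).
\end{equation}
We rescale $P_t$ so that each observed score has mass one. With $h_1:=2$ and $h_t:=\lambda_t(t-1)/(1-\lambda_t)$ for $t\ge2$, let
\[
M_t:=(h_t+t-1)P_t=h_tP_0+\sum_{i<t}\delta(r^*_i).
\]
For the step size $\lambda_t=1/\sqrt t$, we have $h_t=\sqrt t+1$ for all $t\ge1$.

\subsection{Analysis: Adversarial Setting}

Fix $\alpha$, and let $\psi(r):=\E_{z\sim P_0}[l_\alpha(r,z)]$. The first statement is the FTRL equivalence.

\begin{theorem}[{\citealp[Theorem~1]{zhang2024benefit}}]\label{thm:ftrl}
For every $\alpha\in[0,1]$ and $t\ge1$, the prediction $r_t(\alpha)$ minimizes
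\[
J_t(r):=h_t\psi(r)+\sum_{i<t}l_\alpha(r,r^*_i)
\]
over $\R$. It is the only minimizer in $[0,R]$, and the only one in $\R$ when $0<\alpha<1$. On $[0,R]$,
\begin{itemize}
\item $\psi$ is $(\inf p_0)$-strongly convex whenever $\inf p_0>0$;
\item $\psi(r)=\frac{r^2}{2R}-\alpha r+\frac{\alpha R}{2}$ when $P_0$ is uniform.
\end{itemize}
\end{theorem}

The restrictions to $[0,R]$ are implicit in the original statement, and they are necessary. Outside this interval $\psi$ is affine on each side, and for $\alpha\in\{0,1\}$ the function $J_t$ is constant on one side.

The second statement is the regret bound.

\begin{theorem}[{\citealp[Theorem~2]{zhang2024benefit}}]\label{thm:regret}
Take $\lambda_t=1/\sqrt t$, and let $\mu_{t,\alpha}$ be the infimum of $p_0$ on the closed segment joining $r_t(\alpha)$ and $r^*_t$. For every $T$, every score sequence, every $\alpha\in[0,1]$ and every $u\in[0,R]$,
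\begin{equation}\label{eq:regret}
\sum_{t=1}^T l_\alpha(r_t(\alpha),r^*_t)-\sum_{t=1}^T l_\alpha(u,r^*_t)
\le h_{T+1}\psi(u)+\sum_{t=1}^T\frac{1}{2h_t\mu_{t,\alpha}},
\end{equation}
where $1/0=\infty$. In particular,
\[
\reg_T(\alpha)\le 3\sqrt T\,\psi(q_\alpha(r^*_{1:T}))+\sum_{t=1}^T\frac{1}{2\mu_{t,\alpha}\sqrt t},
\]
and the uniform prior gives $\reg_T(\alpha)\le\frac52R\sqrt T$.
\end{theorem}

\paragraph{The role of the counters} Both proofs replace the two counts of Section~\ref{sec:ties} by a lower and an upper counter at each threshold $x\in[0,R]$:
\begin{equation}\label{eq:counters}
L_t(x):=(1-\alpha)M_t([0,x]),\qquad U_t(x):=\alpha M_t((x,R]).
\end{equation}
They record the cost at $x$ of always predicting above $x$ and of always predicting below it, respectively. The first term of Eq.(\ref{eq:regret}) pays for the prior mass placed in the counters. The second pays for the near ties.

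\paragraph{Relation to the FTRL analysis} The quantity that telescopes in our proof is $\int_0^R\min\{L_t,U_t\}$. It equals $\min_rJ_t(r)$, the usual FTRL potential, and Eq.(\ref{eq:regret}) matches the explicit bound inside the original proof. The saving comes from taking the minimum inside the integral. There it is a minimum of two numbers, so its increase can be read off without finding the next minimizer of $J_t$.

\subsection{Analysis: IID Setting}

\citet[Theorems~3 and~4]{zhang2024benefit} also bound the coverage error and the excess risk on iid scores. Both bounds follow from one estimate on the distribution function of $P_t$. As in their coverage proof we use the DKW inequality, which also makes their covering argument for the risk unnecessary.

\begin{theorem}\label{thm:iid}
Let the scores be iid with distribution $\mathcal D$ on $[0,R]$, and take $\lambda_t=1/\sqrt t$. Fix $t\ge2$ and $\delta\in(0,1)$, and put $\Delta:=\frac1{\sqrt t}+\sqrt{\frac{\log(2/\delta)}{2(t-1)}}$. With probability at least $1-\delta$ over $r^*_{1:t-1}$, every $\alpha\in[0,1]$ satisfies
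\[
\E_{z\sim\mathcal D}[l_\alpha(r_t(\alpha),z)]\le\min_{u\in[0,R]}\E_{z\sim\mathcal D}[l_\alpha(u,z)]+R\Delta,
\]
and also $\left|\mathbb P_{z\sim\mathcal D}[z\le r_t(\alpha)]-\alpha\right|\le\Delta$ if $\mathcal D$ is continuous.
\end{theorem}

\subsection{Extension: Priors without a Density}

The counting argument only needs the prior to put mass on intervals. For an arbitrary distribution $P_0$ on $[0,R]$ and $s>0$, define
\[
\omega(s):=\sup\{b-a:\ 0\le a\le b\le R,\ P_0((a,b))<s\}.
\]

\begin{theorem}\label{thm:general}
With $\lambda_t=1/\sqrt t$ and any distribution $P_0$ on $[0,R]$, the rule in Eq.(\ref{eq:alg}) satisfies
\[
\reg_T(\alpha)\le3R\sqrt T+\sum_{t=1}^T\omega(1/h_t).
\]
If the support of $P_0$ is all of $[0,R]$, this is $o(T)$, uniformly over $\alpha$ and the scores. Otherwise some score sequence has $\reg_T(1/2)=\Omega(T)$.
\end{theorem}

Sublinear regret therefore holds even for a purely atomic prior with dense atoms.

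\section{Conclusion}

At each threshold, the Bayesian CP algorithm is a weighted majority vote, and its prior keeps most of these votes away from a tie. This gives the regret bound of \citet{zhang2024benefit} without the theory of FTRL. The argument relies on the ordering of the real line, and it would be interesting to find an analogue for thresholds that depend on covariates.

\newpage
\section*{Appendix}
\appendix

\section{Omitted Proofs}

\subsection{The Main Result}\label{app:main}

Fix $\alpha$ and write $r_t=r_t(\alpha)$. We use two facts about the counters in Eq.(\ref{eq:counters}). First, for $u,z\in[0,R]$,
\[
l_\alpha(u,z)=\int_0^u(1-\alpha)\one[z\le x]\,dx+\int_u^R\alpha\one[z>x]\,dx.
\]
Integrating over $z$ against $M_t$ gives
\begin{equation}\label{eq:area}
J_t(u)=\int_0^uL_t(x)\,dx+\int_u^RU_t(x)\,dx.
\end{equation}
Second, $L_t(x)-U_t(x)=M_t([0,x])-\alpha M_t([0,R])$, while the definition of the quantile gives $M_t([0,r_t))\le\alpha M_t([0,R])\le M_t([0,r_t])$. Since $M_t\ge h_tP_0$,
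\begin{equation}\label{eq:gap}
\begin{aligned}
L_t(x)-U_t(x)&\ge h_tP_0((r_t,x))&&\text{for }x>r_t,\\
U_t(x)-L_t(x)&\ge h_tP_0((x,r_t))&&\text{for }x<r_t.
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ftrl}]
By Eq.(\ref{eq:gap}) and $p_0>0$, we have $L_t<U_t$ to the left of $r_t$ and $U_t<L_t$ to the right. So $u=r_t$ is the unique minimizer of Eq.(\ref{eq:area}) in $[0,R]$. As $u$ moves away from $[0,R]$, no loss $l_\alpha(u,z)$ with $z\in[0,R]$ decreases, and all of them increase strictly if $0<\alpha<1$. This proves the claims about minimizers.

For $t=1$, Eq.(\ref{eq:area}) reads $\psi(u)=\psi(0)+\int_0^u(P_0([0,x])-\alpha)\,dx$. The integrand increases at rate at least $\inf p_0$, which is the stated strong convexity. For the uniform prior, $\psi(0)=\alpha R/2$ and the integrand is $x/R-\alpha$, which gives the quadratic formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
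We may assume that every $\mu_{t,\alpha}$ is positive. Let $V_t:=\min\{L_t,U_t\}$, and let $I_t$ be the open interval between $r_t$ and $r^*_t$. The loss in round $t$ is $c_t|I_t|$, where $c_t:=\alpha$ if $r^*_t>r_t$ and $c_t:=1-\alpha$ otherwise.

\paragraph{Step 1: one threshold} Since $h_t$ increases, $M_{t+1}\ge M_t+\delta(r^*_t)$, so no counter ever decreases. At any $x\in I_t$, the new score adds $c_t$ to the smaller counter: by Eq.(\ref{eq:gap}), this is $U_t(x)$ if $r_t<x<r^*_t$, and $L_t(x)$ if $r^*_t<x<r_t$. Again by Eq.(\ref{eq:gap}), the other counter is larger by at least $h_t\mu_{t,\alpha}|x-r_t|$. Hence
\[
V_{t+1}(x)-V_t(x)\ge\min\{c_t,\ h_t\mu_{t,\alpha}|x-r_t|\}\qquad\text{for }x\in I_t,
\]
and $V_{t+1}\ge V_t$ elsewhere.

\paragraph{Step 2: one round} Over $I_t$, the region between this lower bound and the constant $c_t$ lies in a triangle of height $c_t\le1$ and base $c_t/(h_t\mu_{t,\alpha})$. Integrating over $x$ therefore gives
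\[
l_\alpha(r_t,r^*_t)=c_t|I_t|\le\int_0^R(V_{t+1}-V_t)\,dx+\frac1{2h_t\mu_{t,\alpha}}.
\]

\paragraph{Step 3: all rounds} Sum over $t$. As $V_1\ge0$, the integrals add up to at most $\int_0^RV_{T+1}\,dx$. By Eq.(\ref{eq:area}),
\[
\int_0^RV_{T+1}\,dx\le J_{T+1}(u)=h_{T+1}\psi(u)+\sum_{t=1}^Tl_\alpha(u,r^*_t),
\]
which proves Eq.(\ref{eq:regret}).

For the remaining claims, take $u=q_\alpha(r^*_{1:T})$ and use $h_t\ge\sqrt t$ and $h_{T+1}\le3\sqrt T$. The uniform prior has $\mu_{t,\alpha}=1/R$ and $\psi(u)\le\E_{z\sim P_0}|u-z|\le R/2$, and $\sum_{t\le T}1/(2\sqrt t)\le\sqrt T$.
\end{proof}

\subsection{The Supplements}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let $F$ and $F_t$ be the distribution functions of $\mathcal D$ and $P_t$. The function $F_t$ is within $\lambda_t$ of the empirical distribution function. By Lemma~\ref{lem:dkw}, $\sup_x|F_t(x)-F(x)|\le\Delta$ with probability at least $1-\delta$. On this event, for every $\alpha$,
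\[
F(x)\le\alpha+\Delta\quad\text{for }x<r_t(\alpha),\qquad F(x)\ge\alpha-\Delta\quad\text{for }x\ge r_t(\alpha).
\]
If $F$ is continuous, these give $|F(r_t(\alpha))-\alpha|\le\Delta$. For any $F$ and any $u\in[0,R]$, Eq.(\ref{eq:area}) with $\mathcal D$ in place of $M_t$ gives
\[
\E_{z\sim\mathcal D}[l_\alpha(r_t(\alpha),z)-l_\alpha(u,z)]=\int_u^{r_t(\alpha)}(F(x)-\alpha)\,dx\le\Delta|r_t(\alpha)-u|\le R\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Eqs.(\ref{eq:area}) and (\ref{eq:gap}) hold for every prior. If $x\in I_t$ and $|x-r_t|>\omega(1/h_t)$, then the gap in Eq.(\ref{eq:gap}) is at least $1\ge c_t$, so the argument of Step~1 gives $V_{t+1}(x)-V_t(x)\ge c_t$. The rest of $I_t$ has length at most $\omega(1/h_t)$. Thus Step~2 holds with the error term $\omega(1/h_t)$. Step~3 and $\psi(u)\le R$ give the bound.

Suppose $P_0$ has full support. Divide $[0,R]$ into $k$ equal cells, and let $m_k>0$ be the least mass of the interior of a cell. An open subinterval longer than $2R/k$ contains such an interior, so $\omega(s)\le2R/k$ for $s\le m_k$. Hence $\omega(1/h_t)\to0$, and the bound is $o(T)$.

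Otherwise $P_0((a,b))=0$ for some $0\le a<b\le R$. Take $\alpha=1/2$, and choose $r^*_t=b$ if $r_t\le a$ and $r^*_t=a$ otherwise. Then $P_t((a,b))=0$, so $r_t\notin(a,b)$ and each round costs at least $(b-a)/2$. The empirical median is a most frequent score, so its total loss is at most $(b-a)T/4$. The regret is therefore at least $(b-a)T/4$.
\end{proof}

\subsection{Auxiliary Lemma}

The Dvoretzky--Kiefer--Wolfowitz (DKW) inequality is used only for Theorem~\ref{thm:iid}.

\begin{lemma}[\citealp{massart1990}]\label{lem:dkw}
If $\hat F_n$ is the empirical distribution function of $n$ independent draws from a distribution function $F$ on $\R$, then $\mathbb P[\sup_x|\hat F_n(x)-F(x)|>\varepsilon]\le2e^{-2n\varepsilon^2}$ for every $\varepsilon>0$.
\end{lemma}

\end{document}
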